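\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\N}{\mathbb N}
\newcommand{\Dim}{\operatorname{Dim}}
\newcommand{\sdim}{\operatorname{sdim}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Dimension Formulas for Points in Self-Similar Fractal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite tree with at least two terminal nodes generates a self-similar fractal tree. Porter expressed the effective dimension and the effective strong dimension of each point of this fractal in terms of the point's coding sequence. We obtain both formulas from one estimate, using only the fact that a computable injection changes Kolmogorov complexity by a bounded amount. We also recover, by row reduction, his identification of the channel capacity of the tree with the logarithm of the Perron eigenvalue of an associated graph.
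\end{abstract}

\maketitle

\section{Opening}

Lutz and Mayordomo \cite{LM08} determined the effective dimensions of the points of a computably self-similar fractal in Euclidean space. The main theorem of Porter \cite[Theorem 4.2]{Por} is the counterpart of their result for trees. Let $T$ be a finite tree over an $m$-letter alphabet, with at least two terminal nodes, and let $F_T$ be the fractal that it generates. If $x\in F_T$ has coding sequence $y$, then
\[
\dim(x)=\sdim(F_T)\dim^{\mu}(y)
\qquad\text{and}\qquad
\Dim(x)=\sdim(F_T)\Dim^{\mu}(y).
\]
Here $\sdim$ is similarity dimension and $\mu$ is a Bernoulli measure determined by $T$.

We give a short proof of this theorem in its full generality. An initial segment of $x$ consists of some complete terminal nodes followed by an unfinished one. Porter first treats the segments with no unfinished part, and then interpolates between them, once for each dimension. We make the unfinished part a parameter of the coding map. There are then finitely many coding maps, each a computable injection, and their images contain \emph{every} initial segment of $x$. Nothing remains to be interpolated.

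Porter also relates three numbers attached to $T$:
\begin{enumerate}
\item the channel capacity $\alpha$ of its length function,
\item the similarity dimension $\sdim(F_T)$, and
\item the Perron eigenvalue $\rho$ of the graph formed by gluing its terminal nodes to its root.
\end{enumerate}
With logarithms to base $2$, as throughout, the relation is
\[
\alpha=\log(m)\cdot\sdim(F_T)=\log(\rho).
\]
We prove this as well.

Section \ref{sec-background} contains the definitions and the one fact about complexity that we need. Section \ref{sec-picture} compares our argument with earlier work. The dimension formulas are proved in Section \ref{sec-coding}. Section \ref{sec-dynamics}, on which they do not depend, deals with the graph.

\section{Background}\label{sec-background}

Write $\Sigma_k=\{0,\dots,k-1\}$, and write $\Sigma_k^*$ and $\Sigma_k^\infty$ for the finite and infinite words over $\Sigma_k$. The empty string is $\eps$, the length of $u$ is $|u|$, and $x\uh n$ consists of the first $n$ symbols of $x$. Juxtaposition denotes concatenation. A \emph{tree} is a set of strings closed under taking prefixes. The maximal strings of a finite tree are its \emph{terminal nodes}; none of them is a prefix of another.

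For each alphabet $\Sigma_k$, fix an optimal prefix-free machine $U_k$ with binary programs and outputs in $\Sigma_k^*$. The \emph{complexity} $K(u)$ is the length of a shortest $U_k$-program for $u$. Optimality means that no other prefix-free machine improves on this length by more than a constant depending on that machine; see \cite{DH10}.

For $x\in\Sigma_m^\infty$, and for $y\in\Sigma_k^\infty$ and a Bernoulli measure $\mu$ giving each letter a probability in $(0,1)$, put
\[
\dim(x)=\liminf_{n\to\infty}\frac{K(x\uh n)}{n\log(m)},
\qquad
\dim^\mu(y)=\liminf_{j\to\infty}\frac{K(y\uh j)}{-\log\mu(y\uh j)},
\]
where $\mu(u)$ is the measure of the set of sequences that begin with $u$. The strong dimensions $\Dim(x)$ and $\Dim^\mu(y)$ are the corresponding upper limits. These are the definitions used in \cite{Por}.

The following lemma is folklore.

\begin{lem}\label{lem-inj}
If $f\colon\Sigma_k^*\to\Sigma_m^*$ is a computable injection, then $K(f(u))=K(u)+O(1)$, with a bound depending on $f$ but not on $u$.
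\end{lem}

\begin{proof}
The inverse $f^{-1}$ is partial computable, by exhaustive search. Hence $f\circ U_k$ and $f^{-1}\circ U_m$ are prefix-free machines. By optimality, the first gives $K(f(u))\le K(u)+O(1)$ and the second gives $K(u)\le K(f(u))+O(1)$.
\end{proof}

\section{The bigger picture}\label{sec-picture}

Effective dimension is due to Lutz \cite{Lut03}, and its description by Kolmogorov complexity to Mayordomo \cite{May02}. The strong version comes from Athreya, Hitchcock, Lutz and Mayordomo \cite{AHLM07}, and the versions relative to a measure from \cite{LM08}. The Euclidean theorem of \cite{LM08} needs geometric arguments that have no role in trees, and we neither use nor reprove it. Related estimates for the complexity of sequences produced by dilution or by iterated function systems appear in the work of Staiger \cite{Sta16}.

The closest argument to ours is Porter's, which has four stages. It compares the complexities of $x$ and $y$ at the positions where a terminal node ends. It takes limits along those positions, obtaining one inequality for each dimension. It reverses the inequality for $\dim$ by applying subadditivity of $K$ to suffixes of terminal nodes. Finally, it reverses the inequality for $\Dim$ by applying subadditivity to their prefixes.

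We keep Porter's conversion of lengths into probabilities, which is \eqref{eq-mass} below, and his first stage is the case $p=\eps$ of our estimate \eqref{eq-key}. Our observation is that the reason for this case applies unchanged to every non-terminal node $p$. This removes the passage to a subsequence and both subadditivity arguments, and the two formulas become the lower and upper limits of one identity.

The splitting of a string into complete codewords and a remainder is standard in the theory of prefix codes, as is the graph of Section \ref{sec-dynamics}; see \cite{BPR10}. Porter finds the characteristic polynomial of that graph by an induction that combines Leverrier's trace formula with a count of closed walks. The resulting identity is also the one-vertex case of the ``rome'' formula of Block, Guckenheimer, Misiurewicz and Young \cite{BGMY80}. We give a direct proof by row reduction, claiming no novelty for that identity or that technique.

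\section{Unequal costs and the dimension of points}\label{sec-coding}

Fix a finite tree $T\subseteq\Sigma_m^*$ with terminal nodes $\tau_0,\dots,\tau_{k-1}$, and let $N$ be its set of non-terminal nodes. As in \cite[Section 4.1]{Por}, we assume $k\ge2$; for $k=1$ the denominator in $\dim^\mu$ would vanish. It follows that $m\geq2$ and that every $\tau_i$ is nonempty.

\subsection{The fractal and its coding sequences}

Let $h\colon\Sigma_k^*\to\Sigma_m^*$ replace each letter $i$ by the string $\tau_i$. This map is computable. It is also injective: a nonempty string $h(u)$ begins with exactly one terminal node, so the letters of $u$ can be read off in turn.

Attaching copies of $T$ at terminal nodes, again and again, produces the tree
\[
\{h(u)\sigma: u\in\Sigma_k^*,\ \sigma\in T\}.
\]
The fractal $F_T$ is its set of infinite paths. Such a path $x$ begins with exactly one terminal node, and deleting that node leaves another path. Thus
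\[
x=\tau_{y(0)}\tau_{y(1)}\tau_{y(2)}\cdots
\]
for a unique $y\in\Sigma_k^\infty$, the \emph{coding sequence} of $x$.

\subsection{Capacity and similarity dimension}

The \emph{length function} of $T$ gives the letter $i$ the cost $|\tau_i|$. Its \emph{channel capacity} $\alpha$ and the \emph{similarity dimension} $\beta=\sdim(F_T)$ are defined by
\[
\sum_{i<k}2^{-\alpha|\tau_i|}=1
\qquad\text{and}\qquad
\sum_{i<k}m^{-\beta|\tau_i|}=1.
\]
Each sum decreases continuously and strictly from $k$ to $0$ as its parameter runs from $0$ to $\infty$. So each equation has a unique positive solution, and comparing them gives $\alpha=\beta\log(m)$.

Let $\mu$ be the Bernoulli measure with $\mu(i)=2^{-\alpha|\tau_i|}$, called $\mu_\ell$ in \cite{Por}. Multiplying over the letters of $u$ gives
\begin{equation}\label{eq-mass}
-\log\mu(u)=\beta\,|h(u)|\log(m).
\end{equation}

\subsection{The dimension formulas}

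\begin{thm}[Porter]\label{thm-main}
Let $T\subseteq\Sigma_m^*$ be a finite tree with at least two terminal nodes. For every $x\in F_T$, with coding sequence $y$,
\[
\dim(x)=\sdim(F_T)\dim^{\mu}(y)
\qquad\text{and}\qquad
\Dim(x)=\sdim(F_T)\Dim^{\mu}(y).
\]
\end{thm}

\begin{proof}
For each $p\in N$, the map $u\mapsto h(u)p$ is a computable injection. Since $N$ is finite, Lemma \ref{lem-inj} gives a single bound in
\begin{equation}\label{eq-key}
K(h(u)p)=K(u)+O(1)\qquad(u\in\Sigma_k^*,\ p\in N).
\end{equation}
Given $n$, let $j$ be greatest with $|h(y\uh j)|\le n$. Then $x\uh n=h(y\uh j)p$, where $p$ is a proper prefix of $\tau_{y(j)}$ and so lies in $N$. Apply \eqref{eq-key} to the numerator and \eqref{eq-mass} to the denominator:
\[
\frac{K(x\uh n)}{n\log(m)}
=\beta\cdot\frac{K(y\uh j)+O(1)}{-\log\mu(y\uh j)+O(1)}.
\]
As $n$ runs through $\N$, so does $j$, in order and with each value repeated finitely often. The denominator tends to infinity, so the bounded terms affect neither the lower nor the upper limit. Taking these two limits gives the two formulas.
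\end{proof}

\begin{rem}
Porter \cite[Section 3]{Por} suggests studying costs that vary with position. The proof above covers bounded computable costs of this kind. Let $h\colon\Sigma_k^*\to\Sigma_m^*$ be any computable injection such that $h(\eps)=\eps$ and each $h(ui)$ extends $h(u)$ by at least one and at most $L$ symbols. Letting $p$ range over all strings of length less than $L$, the same argument shows that $x=\lim_j h(y\uh j)$ satisfies
\[
\dim(x)=\liminf_{j\to\infty}\frac{K(y\uh j)}{|h(y\uh j)|\log(m)}
\]
for every $y\in\Sigma_k^\infty$, and likewise for $\Dim$ with the upper limit.
\end{rem}

\section{The dynamical point of view}\label{sec-dynamics}

\subsection{The graph of the tree}

Keep $T$ as in Section \ref{sec-coding}. Glue all its terminal nodes to the root $\eps$, directing each edge from parent to child and labeling it with the last symbol of the child. The result is a strongly connected multigraph $G$ on the vertex set $N$, and the infinite walks from $\eps$ spell the points of $F_T$. Let $A_{pq}$ be the number of edges from $p$ to $q$. The \emph{Perron eigenvalue} $\rho$ is the largest modulus of an eigenvalue of $A$.

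\subsection{Its spectrum}

The next statement combines \cite[Theorems 5.2 and 5.3]{Por}.

\begin{thm}
For a finite tree $T$ with terminal nodes $\tau_0,\dots,\tau_{k-1}$, where $k\geq2$,
\[
\det(I-zA)=1-\sum_{i<k}z^{|\tau_i|}
\qquad\text{and}\qquad
\log(\rho)=\alpha.
\]
In particular, for $1\le e\le|N|$, the coefficient of $t^{|N|-e}$ in $\det(tI-A)$ is minus the number of terminal nodes of length $e$.
\end{thm}

\begin{proof}
Order $N$ by length. To the root row of $I-zA$, add $z^{|p|}$ times row $p$ for every $p\ne\eps$. The entry of the root row in column $q$ becomes
\[
z^{|q|}-\sum_{\text{edges }p\to q}z^{|p|+1}.
\]
For $q\ne\eps$ this is $0$, since the only edge into $q$ comes from its parent. For $q=\eps$ it is $1-\sum_i z^{|\tau_i|}$, since the edges into $\eps$ correspond to the terminal nodes. Deleting the root row and column leaves an upper triangular matrix with ones on the diagonal. This proves the determinant formula, and putting $z=1/t$ gives the coefficients.

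The nonzero eigenvalues of $A$ are therefore the solutions of $\sum_i\lambda^{-|\tau_i|}=1$. One of them is $2^\alpha$. All of them satisfy $\sum_i|\lambda|^{-|\tau_i|}\ge1$, which forces $|\lambda|\le2^\alpha$. Hence $\rho=2^\alpha$.
\end{proof}

\begin{thebibliography}{BGMY80}

\bibitem[AHLM07]{AHLM07}
K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz and E.~Mayordomo,
Effective strong dimension in algorithmic information and computational complexity,
\emph{SIAM J. Comput.} 37 (2007), 671--705.

\bibitem[BGMY80]{BGMY80}
L.~Block, J.~Guckenheimer, M.~Misiurewicz and L.-S. Young,
Periodic points and topological entropy of one dimensional maps,
in \emph{Global Theory of Dynamical Systems}, Lecture Notes in Math. 819, Springer, 1980, 18--34.

\bibitem[BPR10]{BPR10}
J.~Berstel, D.~Perrin and C.~Reutenauer,
\emph{Codes and Automata}, Cambridge University Press, 2010.

\bibitem[DH10]{DH10}
R.~G. Downey and D.~R. Hirschfeldt,
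\emph{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem[LM08]{LM08}
J.~H. Lutz and E.~Mayordomo,
Dimensions of points in self-similar fractals,
\emph{SIAM J. Comput.} 38 (2008), 1080--1112.

\bibitem[Lut03]{Lut03}
J.~H. Lutz,
The dimensions of individual strings and sequences,
\emph{Inform. and Comput.} 187 (2003), 49--79.

\bibitem[May02]{May02}
E.~Mayordomo,
A Kolmogorov complexity characterization of constructive Hausdorff dimension,
\emph{Inform. Process. Lett.} 84 (2002), 1--3.

\bibitem[Por24]{Por}
C.~P. Porter,
Length functions and the dimension of points in self-similar fractal trees,
arXiv:2403.04043, 2024.

\bibitem[Sta16]{Sta16}
L.~Staiger,
Bounds on the Kolmogorov complexity function for infinite words,
Electronic Colloquium on Computational Complexity, Report TR16-013, 2016.

\end{thebibliography}

\end{document}
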